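# Large System Limits of Detection in Correlated Massive MIMO Systems When the Correlation Matrix Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large system analysis of box-relaxation under receive-side correlation and imperfect channel state information assumes that the receiver knows the correlation matrix. We determine how far this assumption can be removed. We consider a real Rayleigh channel with $n$ binary users, $m$ receive antennas, and a correlation matrix of bounded norm whose eigenvectors are arbitrary and unknown. The receiver detects one data vector from $N$ pilot observations, and $m,n,N$ grow proportionally.

We prove that this link is asymptotically equivalent to a coherent Gaussian channel with an explicit spectrum. The two have the same mutual information per user, and the same optimal bit error rate (BER) up to revealing an arbitrarily small fraction of the symbols. This gives a BER lower bound for every receiver. For $m/n>1/2$, it also gives a covariance-free box-relaxation decoder whose limiting mean square error and BER we compute exactly.

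At a fixed ratio of data power to pilot energy, the critical number of observations is $m^2/n$. Far above it, the loss vanishes in the above sense for every correlation. Far below it, we construct low-power links on which box-relaxation with known correlation has BER near $0$, while the minimax BER without this knowledge is near $1/2$.

## I. Introduction

Massive multiple-input multiple-output (MIMO) receivers separate many users with a channel estimate obtained from pilots. A standard low-complexity detector is the box-relaxation optimization (BRO) decoder. Its bit error rate (BER) is known precisely for independent Gaussian channels with perfect channel state information (CSI) [2], [3] and with estimated CSI [4]. Alrashdi [1] treated estimated CSI together with a receive correlation matrix $\mathbf R$, derived the mean square error (MSE) and the BER, and optimized the pilot and data powers.

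The estimator in [1] uses $\mathbf R$ exactly. This matrix has order $m^2$ entries, and it cannot in general be learned from a number of pilots proportional to $m$. Covariance estimators for massive MIMO have been designed and evaluated with linear receivers [5]–[7]. On the basis of such multicell experiments, about $m$ samples have been suggested to be enough [8, Remark 2]. These works study particular schemes. We know of no converse for this problem that covers all receivers, and of no exact analysis of a nonlinear decoder with learned correlation.

In this work, we obtain both in the model of [1], for receivers that detect one data vector at a time and have no prior knowledge of the eigenvectors of $\mathbf R$. The main step shows that the uncertainty about $\mathbf R$ acts asymptotically as independent Gaussian noise with an explicit variance. It follows that the worst-case cost of learning $\mathbf R$ is governed by $m^2/(nN)$ rather than by $m/N$.

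Our formulas use the two shrinkage functions of Ledoit and Péché [9]. The resulting channel estimate is the rotationally invariant denoiser of [10]. Those works concern point estimates under squared loss. A BER converse needs the conditional distribution of the received vector, and identifying it is our main contribution. The decoder analysis uses vector approximate message passing [12], following the approach of [13].

Section II gives the model, Section III states the results, and Section IV evaluates an example. The proofs are in Section V, and Section VI concludes.

## II. System Model

As in [1], the channel is $\mathbf A=\mathbf R^{1/2}\mathbf H$, where $\mathbf H\in\mathbb R^{m\times n}$ has iid $\mathcal N(0,1)$ entries. The received data vector is
$$\mathbf y=\sqrt{\rho_d/n}\,\mathbf A\mathbf x_0+\mathbf z ,$$
with $\mathbf x_0$ uniform on $\{\pm1\}^n$ and $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_m)$.

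### A. Channel Estimation

Orthogonal pilots of length $T_p\ge n$ and power $\rho_p$ give the sufficient statistic $\mathbf Y_1=\sqrt p\,\mathbf A+\mathbf Z$. Here $p=\rho_pT_p/n$, and $\mathbf Z$ has iid $\mathcal N(0,1)$ entries. The receiver may also keep such observations from earlier blocks with independent fading and the same $\mathbf R$.

In total it holds $\mathbf Y\in\mathbb R^{m\times N}$, $N\ge n$, whose first $n$ columns form $\mathbf Y_1$. The columns are iid $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. We write
$$\boldsymbol\Sigma=\mathbf I+p\mathbf R,\qquad \mathbf K=\mathbf I-\boldsymbol\Sigma^{-1},\qquad \kappa=\rho_d/p .$$

Given $(\mathbf R,\mathbf Y)$, the matrix $\sqrt p\,\mathbf A$ has mean $\mathbf K\mathbf Y_1$ and independent Gaussian columns of covariance $\mathbf K$. After whitening, a receiver that knows $\mathbf R$ therefore sees a coherent channel with unit noise and matrix
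$$\mathbf B_R=\frac{\varphi(\mathbf K)\mathbf Y_1}{\sqrt n},\qquad \varphi(k)=\frac{\sqrt\kappa\,k}{\sqrt{1+\kappa k}} .$$

Without $\mathbf R$, we use the sample covariance $\mathbf S=\mathbf Y\mathbf Y^\top/N=\mathbf U\boldsymbol\Lambda\mathbf U^\top$. It has eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, eigenvectors $\mathbf u_i$, and rank $r=\min(m,N)$.

### B. Symbol Detection via Covariance-Free BRO

Let $a_i,w_i\in[0,1]$ be functions of the sample eigenvalues, specified in Section III. Define $\bar{\mathbf y}\in\mathbb R^r$ and the rows of $\mathbf B\in\mathbb R^{r\times n}$ by
$$\bar y_i=\frac{\mathbf u_i^\top\mathbf y}{\sqrt{1+\kappa w_i}},\qquad \mathbf B_{i,:}=f_i\,\frac{\mathbf u_i^\top\mathbf Y_1}{\sqrt n},\qquad f_i=\frac{\sqrt\kappa\,(1-a_i)}{\sqrt{1+\kappa w_i}} .$$
The covariance-free BRO decoder is
$$\widehat{\mathbf x}\in\arg\min_{-1\le\mathbf x\le1}\|\bar{\mathbf y}-\mathbf B\mathbf x\|^2,\qquad \mathbf x^*=\operatorname{sign}(\widehat{\mathbf x}).\tag{1}$$
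Its MSE is $\|\widehat{\mathbf x}-\mathbf x_0\|^2/n$, and its BER is the fraction of wrong entries of $\mathbf x^*$.

A general *covariance-free receiver* is any randomized map from $(\mathbf Y,\mathbf y)$ to $\{\pm1\}^n$. It may know the eigenvalues of $\mathbf R$. It is judged by its largest expected BER over the matrices $\mathbf O\mathbf R\mathbf O^\top$, with $\mathbf O$ orthogonal.

In the *isotropic model*, $\mathbf O$ is Haar distributed. Let $\mathcal E(t)$ be the smallest expected BER in this model when each symbol is also revealed independently with probability $t$. Randomly rotating the data makes the BER of any receiver independent of $\mathbf O$. Hence $\mathcal E(0)$ is exactly the minimax BER.

Define $\mathcal E_R(t)$ in the same way for a receiver that knows $\mathbf R$. Define $\mathcal E_B(t)$ for the coherent channel with known matrix $\mathbf B$ and independent unit Gaussian noise.

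## III. Large System Analysis and Training Requirements

### A. Large System Error Analysis

**Assumption 1.** The parameters $p,\kappa>0$ are fixed, $m/n\to\beta\in(0,\infty)$, and $N/n\to\nu\in[1,\infty)$. We put $c=\beta/\nu$.

**Assumption 2.** The norm $\|\mathbf R\|$ is bounded, and the empirical eigenvalue law of $\mathbf R$ converges to a law other than $\delta_0$. We denote the limiting eigenvalue law of $\boldsymbol\Sigma$ by $\mathcal H$.

Let $\varrho$ be the limiting eigenvalue law of $\mathbf Y^\top\mathbf Y/N$. Its Stieltjes transform has continuous boundary values $s(\lambda)$ on $(0,\infty)$, where $\varrho$ has density $\operatorname{Im}s/\pi$ [14]. On $\mathcal D=\{\lambda>0:\operatorname{Im}s(\lambda)>0\}$, the Marčenko–Pastur equation holds:
$$\lambda=-\frac1s+c\int\frac{\sigma\,\mathcal H(d\sigma)}{1+\sigma s}.\tag{2}$$
For $\lambda\in\mathcal D$, define
$$a(\lambda)=\frac{c-1}{\lambda}-2\operatorname{Re}s(\lambda),\qquad w(\lambda)=1-\lambda|s(\lambda)|^2,\qquad \gamma(\lambda)=\frac{\kappa\lambda(1-a(\lambda))^2}{1+\kappa w(\lambda)} .$$
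Outside $\mathcal D$, put $a=1$ and $w=\gamma=0$. All integrals against $\varrho$ are over $\mathcal D$.

We require only that the coefficients satisfy
$$\frac1n\sum_{i\le r}\big(|a_i-a(\lambda_i)|+|w_i-w(\lambda_i)|\big)\xrightarrow{P}0 .$$
This can be achieved without knowing $\mathcal H$. Replace $s(\lambda)$ by the empirical Stieltjes transform of $\mathbf Y^\top\mathbf Y/N$ at $\lambda+\mathrm i\eta_n$, with $\eta_n\downarrow0$ sufficiently slowly, and clip the results to $[0,1]$.

**Theorem 1 (Equivalent channel).** *Under Assumptions 1 and 2, in the isotropic model, one can construct $\bar{\mathbf z}\sim\mathcal N(\mathbf 0,\mathbf I_r)$, independent of $(\mathbf Y,\mathbf x_0)$, such that*
$$\tfrac1n\,\mathbb E\|\bar{\mathbf y}-\mathbf B\mathbf x_0-\bar{\mathbf z}\|^2\to0 .\tag{3}$$
*Moreover,*
$$I(\mathbf x_0;\mathbf Y,\mathbf y)=I(\mathbf x_0;\mathbf B,\mathbf B\mathbf x_0+\bar{\mathbf z})+o(n),\qquad \int_0^1|\mathcal E(t)-\mathcal E_B(t)|\,dt\to0 .$$

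*Proof.* See Sections V-C and V-D.

**Remark 1.** Both error curves are nonincreasing. Thus, for every fixed $t>0$, we have $\mathcal E(0)\ge\mathcal E_B(t)-o(1)$ and $\mathcal E_B(0)\ge\mathcal E(t)-o(1)$. We do not claim equality at $t=0$ itself.

Let $Q$ be the Gaussian tail function, and define
$$\Gamma=\nu\int\gamma\,d\varrho,\qquad \Gamma_R=\beta\int\frac{\kappa(\sigma-1)^2}{\sigma+\kappa(\sigma-1)}\,\mathcal H(d\sigma).$$
Here $\Gamma_R=\lim\mathbb E\|\mathbf B_R\|_F^2/n$ is the matched-filter signal-to-noise ratio (SNR) with known correlation.

**Theorem 2 (BER lower bound).** *Under Assumptions 1 and 2, the minimax BER of covariance-free receivers satisfies*
$$\liminf_{n\to\infty}\mathcal E(0)\ge Q(\sqrt\Gamma).$$

*Proof.* See Section V-D.

We next analyze the decoder (1). Let $G$ be distributed as the $\nu$-th free additive convolution power of the law of $\gamma(\lambda)$, $\lambda\sim\varrho$. Then $\mathbb EG=\Gamma$. For a single block ($\nu=1$), simply $G=\gamma(\lambda)$. As in [1], put
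$$F(\mu)=4Q(\mu)+\frac4{\mu^2}\Big(\frac12-Q(\mu)-\frac{\mu e^{-\mu^2/2}}{\sqrt{2\pi}}\Big).$$

**Theorem 3 (MSE and BER of the covariance-free BRO).** *Let Assumptions 1 and 2 hold with $\beta>1/2$. For $\mu>0$, put $q=\frac12-Q(\mu)$, and let $\theta>0$ solve $\mathbb E[G/(G+\theta)]=q$. The equation*
$$\frac{4q^2}{\mu^2}=\operatorname{Var}\Big(\frac G{G+\theta}\Big)\frac{F(\mu)-4q^2/\mu^2}{(1-q)^2}+\mathbb E\frac{G}{(G+\theta)^2}\tag{4}$$
*has a unique solution $\mu_*$. For any eigenvectors of $\mathbf R$ and any minimizer in (1),*
$$\mathrm{MSE}\xrightarrow{P}F(\mu_*),\qquad \mathrm{BER}\xrightarrow{P}Q(\mu_*/2).$$
*Furthermore,*
$$\Gamma-\frac{\operatorname{Var}G}{\Gamma}\le\frac{\mu_*^2}4\le\Gamma .\tag{5}$$

*Proof.* See Section V-E.

**Remark 2.** By (5), the decoder attains the SNR of the lower bound up to the relative error $\operatorname{Var}G/\Gamma^2$. It requires one singular value decomposition and one convex program.

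### B. Number of Pilot Observations and Power Allocation

The next result bounds the loss uniformly in $\mathbf R$ and $p$. Note that $\beta^2/\nu=\lim m^2/(nN)$.

**Theorem 4 (Cost of learning the correlation).** *Under Assumptions 1 and 2,*
$$0\le\Gamma_R-\Gamma\le\frac54\,\frac{\kappa\beta^2}{\nu},$$
*and $\Gamma=\Gamma_R$ exactly when $\mathcal H$ is a point mass. Put $\delta=\sqrt{\kappa\beta^2/\nu}$. Asymptotically, knowing $\mathbf R$ adds at most $\delta$ nats per user to the mutual information, and*
$$\limsup_{n\to\infty}\int_0^1|\mathcal E(t)-\mathcal E_R(t)|\,dt\le\epsilon(\delta),$$
*where $\epsilon$ is a universal function with $\epsilon(\delta)\to0$ as $\delta\to0$.*

The following example shows that the scale $\beta^2/\nu$ cannot be improved.

**Theorem 5 (Low-rank correlation).** *Let Assumption 1 hold, let $b\in(0,1)$, and let $\mathbf R=\boldsymbol\Pi/b$, where $\boldsymbol\Pi$ is an orthogonal projection of rank $\lfloor bm\rfloor$. Then*
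$$\Gamma_R=\frac{\kappa\beta p^2}{b+(1+\kappa)p},\qquad \Gamma\le\frac{\kappa\beta p^2}{b+(1+\kappa)p+\big(\sqrt{1-b}-\frac{p}{b\sqrt c}\big)_+^2}.\tag{6}$$
*If $b\beta>1/2$, the decoder of [1], which knows $\mathbf R$, has limiting BER at most*
$$Q\Big(\sqrt{\big(1-\tfrac1{2b\beta}\big)\Gamma_R}\Big).\tag{7}$$

*Proof of Theorems 4 and 5.* See Section V-F.

**Corollary 1 (Separation below $m^2/n$).** *Fix $\kappa$. Let $M=\beta^2/\nu\ge4$, and take $b=M^{-1/2}$ in Theorem 5.*

1. *If $p\le(8\beta)^{-1/2}$, then $\liminf\mathcal E(0)\ge Q(\sqrt{8\beta p\rho_d})$.*
2. *If $p\ge L\nu^{1/4}/\beta$ with $L\ge1$, the decoder of [1] has limiting BER at most $Q\big(\sqrt{\kappa L/(4+2\kappa)}\big)$.*

*For $p=M^{-1/8}(8\beta)^{-1/2}$, the first bound tends to $1/2$ and the second to $0$ as $M\to\infty$.*

*Proof.* Here $b\le1/2$ and $b\sqrt c=\beta^{-1/2}$. In the first case, the squared term in (6) is therefore at least $1/8$. In the second case, $b\beta=\sqrt\nu\ge1$ and $\Gamma_R\ge\kappa L/(2+\kappa)$. The last choice of $p$ has $L=M^{1/8}/\sqrt8$. ∎

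**Remark 3.** At fixed $\kappa$ and a fixed target BER below $1/2$, not knowing $\mathbf R$ thus costs a power factor of order at least $M^{1/4}$ in this example.

The power allocation of [1] does not remove the lower bound. In its notation, $p=(1-\alpha)\rho\tau$ and $\rho_d=\alpha\rho\tau/\tau_d$. Here $\rho$ is the average power, $\alpha$ is the data share of the energy, and $\tau,\tau_d$ are the block and data lengths divided by $n$. If $\rho\tau\le(8\beta)^{-1/2}$, then $\Gamma\le2\beta(\rho\tau)^2/\tau_d$ for every $\alpha$.

## IV. Numerical Results

The table evaluates (6) and (7) for one pilot block ($\nu=1$) and $\kappa=1$. Its entries are proved large system bounds, not simulations.

| $\beta$ | $b$ | $p$ | BER of [1], $\mathbf R$ known | Minimax BER, $\mathbf R$ unknown |
|---|---|---|---|---|
| 50 | 0.1 | 0.2 | $\le 2.9\times10^{-2}$ | $\ge0.072$ |
| 200 | 0.05 | 0.1 | $\le 3\times10^{-3}$ | $\ge0.072$ |
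| 800 | 0.025 | 0.05 | $\le 4\times10^{-5}$ | $\ge0.074$ |

When $p\ll b\sqrt c$, the bound in (6) approaches $\kappa\beta p^2/(1+(1+\kappa)p)$, the value for $\mathbf R=\mathbf I$. The whole gain from correlation is then unavailable.

## V. Proofs

Constants $C$ do not depend on $n$. The eigenvalue $\lambda_1$ has bounded moments, and $\lambda_1\le C$ outside an event of exponentially small probability. That event is negligible in all expectations below, so we assume $\lambda_1\le C$.

### A. Technical Tools

For $\lambda\in\mathcal D$, define
$$\pi_\lambda(d\sigma)=\frac{c\,\sigma\,\mathcal H(d\sigma)}{\lambda|1+\sigma s(\lambda)|^2},\qquad \langle g\rangle_\lambda=\int g\,d\pi_\lambda .$$

**Lemma 1 (Ledoit–Péché [9]).** *Each $\pi_\lambda$ is a probability measure. For continuous $g$, the measures $N^{-1}\sum_{i\le r}\mathbf u_i^\top g(\boldsymbol\Sigma)\mathbf u_i\,\delta_{\lambda_i}$ converge weakly, almost surely, to the measure $\langle g\rangle_\lambda\,\varrho(d\lambda)$ on $\mathcal D$.*

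This is Theorem 1.2 of [9] after Stieltjes inversion on $\mathcal D$. No mass lies elsewhere, even for $c=1$, since these measures are dominated by a multiple of $N^{-1}\sum_{i\le r}\delta_{\lambda_i}$.

The imaginary part of (2) gives $\lambda\langle\sigma\rangle_\lambda=|s|^{-2}$. Expanding $|1+\sigma s|^2$ gives
$$\lambda\big(\langle\sigma^{j-1}\rangle_\lambda+2\operatorname{Re}s\,\langle\sigma^{j}\rangle_\lambda+|s|^2\langle\sigma^{j+1}\rangle_\lambda\big)=c\int\sigma^jd\mathcal H .$$
Put $h=\int\sigma^{-1}d\mathcal H$. The cases $j=0$ and $j=-1$ yield
$$a=\langle\sigma^{-1}\rangle_\lambda,\qquad w=1-\frac1{\langle\sigma\rangle_\lambda},\qquad \lambda\langle\sigma^{-2}\rangle_\lambda+c(a-h)=\lambda a^2+a+w-1 .\tag{8}$$
In particular, $0<a<1$, $1-a\le w<1$ and $\gamma>0$ on $\mathcal D$. Applying Lemma 1 to $\operatorname{tr}(\mathbf Sg(\boldsymbol\Sigma))/N$ gives
$$\int\lambda\langle g\rangle_\lambda\,d\varrho=c\int\sigma g(\sigma)\,d\mathcal H .\tag{9}$$

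We also use Talagrand's inequality [15]. Any random vector $\widehat{\mathbf g}$ can be coupled with a standard Gaussian vector $\mathbf g'$ so that $\mathbb E\|\widehat{\mathbf g}-\mathbf g'\|^2\le2D(\widehat{\mathbf g}\,\|\,\mathbf g')$. Here $D$ is the relative entropy of the laws.

**Lemma 2 (State evolution [12, Appendix E]).** *Let $\mathbf V$ be Haar on $O(n)$ and independent of $(\mathbf r_0,\mathbf D,\mathbf b)$, where $\mathbf D$ is diagonal and bounded. Suppose the joint empirical law of their entries converges, with second moments, to that of $(R_0,D,B)$, and that $\mathbb ED=0$. For a piecewise linear Lipschitz function $\psi$, iterate*
$$\mathbf h_j=\mathbf V\mathbf r_j,\qquad \mathbf q_j=\mathbf V^\top\psi(\mathbf h_j),\qquad \mathbf r_{j+1}=\mathbf D\mathbf q_j+\mathbf b .$$
*Let $\varsigma^2=\mathbb ER_0^2>0$ and $Z\sim\mathcal N(0,1)$. Suppose $\mathbb E\psi'(\varsigma Z)=0$ and $\varsigma^2=\mathbb ED^2\,\mathbb E\psi(\varsigma Z)^2+\mathbb EB^2$.*

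*Then the empirical law of $(\mathbf h_0,\dots,\mathbf h_j)$ converges, with second moments, to a centered Gaussian law with variances $\varsigma^2$. Jointly with $(\mathbf D,\mathbf b)$, the vectors $(\mathbf q_0,\dots,\mathbf q_j)$ converge in the same sense to a centered Gaussian vector independent of $(D,B)$.*

The result in [12] is stated for smooth nonlinearities, with divergence corrections. The form above follows by smoothing $\psi$, since each step is Lipschitz and the corrections vanish with the smoothing.

### B. The Posterior Law of the Correlation

We work in the isotropic model and put $\mathbf P=\mathbf U^\top\boldsymbol\Sigma^{-1}\mathbf U$, so $\mathbf 0\preceq\mathbf P\preceq\mathbf I$. By Bayes' rule, given $\mathbf Y$, the matrix $\mathbf P$ has density proportional to
$$\exp\big(-\tfrac N2\operatorname{tr}\mathbf P\boldsymbol\Lambda\big)\tag{10}$$
with respect to the invariant measure on its conjugation orbit. Write $\mathbb E_\Lambda$ for expectation under (10). By sign symmetry, $\mathbb E_\Lambda\mathbf P$ is diagonal. Call its entries $\bar a_i\in[0,1]$.

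For $i\ne j$, let $\mathbf J$ have entries $J_{ij}=1=-J_{ji}$ and zeros elsewhere. Let $\partial_{ij}$ be the derivative along $e^{-u\mathbf J}\mathbf Pe^{u\mathbf J}$ at $u=0$. For any matrix function $\mathbf F$ of $\mathbf P$,
$$\partial_{ij}F_{ij}=F_{ii}-F_{jj},\qquad \partial_{ij}F_{ii}=-2F_{ij}=-\partial_{ij}F_{jj}.$$
Integration by parts in (10) gives, for smooth $\Phi$,
$$\mathbb E_\Lambda[\partial_{ij}\Phi]=N(\lambda_j-\lambda_i)\,\mathbb E_\Lambda[P_{ij}\Phi].\tag{11}$$
With $\Phi=P_{ij}$, this reads
$$\bar a_i-\bar a_j=N(\lambda_j-\lambda_i)\,\mathbb E_\Lambda P_{ij}^2 .\tag{12}$$
Thus $\bar a_i$ is monotone in $i$. If $o_I$ denotes its oscillation on a run $I$ of consecutive indices, then $\sum_Io_I\le1$ for disjoint runs.

We need Lemma 1 for most individual indices. Much sharper estimates are known for regular spectra [11]. The following direct argument needs no regularity.

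**Lemma 3.** *For continuous $g$,*
$$\frac1n\,\mathbb E\sum_{i\le r}\big|\mathbf u_i^\top g(\boldsymbol\Sigma)\mathbf u_i-\langle g\rangle_{\lambda_i}\big|\to0,$$
*with $\langle g\rangle_\lambda=0$ outside $\mathcal D$. Also,*
$$\frac1n\,\mathbb E\sum_{i\le r}\big|(\mathbf P\boldsymbol\Lambda\mathbf P)_{ii}-(\lambda_ia_i^2+a_i+w_i-1)\big|\to0 .$$

*Proof.* Let $\mathbf F=\mathbf U^\top g(\boldsymbol\Sigma)\mathbf U$, scaled so that $\|\mathbf F\|\le1$. Use (11) with $\Phi=F_{ij}(F_{ii}-F_{jj})$, then Cauchy–Schwarz and (12):
$$\mathbb E_\Lambda(F_{ii}-F_{jj})^2\le4\,\mathbb E_\Lambda F_{ij}^2+2\sqrt{N|\lambda_i-\lambda_j|\,|\bar a_i-\bar a_j|\;\mathbb E_\Lambda F_{ij}^2}.$$
Partition $(0,C]$ into intervals of fixed length $\omega$. Let $I$ be the set of indices in one interval, and let $\bar F_I$ be the average of $F_{ii}$ over $I$. Summing over $i,j\in I$ and using $\sum_jF_{ij}^2\le1$ gives
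$$\mathbb E_\Lambda\sum_{i\in I}(F_{ii}-\bar F_I)^2\le2+\sqrt{N\omega\,o_I|I|}.$$
The sum over all intervals is at most $C/\omega+\sqrt{\omega Nm}$. By Lemma 1, $\bar F_I$ converges to the $\varrho$-average of $\langle g\rangle_\lambda$ on each interval of positive mass. These averages converge to $\langle g\rangle_\lambda$ in $L^2(\varrho)$ as $\omega\to0$. This proves the first claim.

For the second claim, put
$$\Psi_i=\sum_j\Big[(\lambda_j-\lambda_i)P_{ij}^2-\frac{P_{ii}-P_{jj}}N\Big]=(\mathbf P\boldsymbol\Lambda\mathbf P)_{ii}-\lambda_i(\mathbf P^2)_{ii}-\frac mNP_{ii}+\frac{\operatorname{tr}\mathbf P}N .$$
Apply (11) to $\Phi=P_{ij}\Psi_i$ and sum over $j\neq i$. Since $|\partial_{ij}\Psi_i|\le C$,
$$\mathbb E_\Lambda\Psi_i^2=\frac1N\sum_{j\ne i}\mathbb E_\Lambda[P_{ij}\,\partial_{ij}\Psi_i]\le\frac{C\sqrt m}N .$$
The first claim for $g=\sigma^{-1}$ and $g=\sigma^{-2}$, together with (8), completes the proof. ∎

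### C. Construction of the Gaussian Noise

Put
$$\boldsymbol\zeta=\mathbf U^\top\mathbf Y_1\mathbf x_0/\sqrt n,\qquad \mathbf v=\sqrt{p/n}\,\mathbf U^\top\mathbf A\mathbf x_0 .$$
Then $\mathbf U^\top\mathbf y=\sqrt\kappa\,\mathbf v+\mathbf U^\top\mathbf z$. By Section II-A,
$$\mathbf v=(\mathbf I-\mathbf P)\boldsymbol\zeta+(\mathbf I-\mathbf P)^{1/2}\mathbf g ,\tag{13}$$
where $\mathbf g$ is an independent standard Gaussian vector. The law of $\mathbf Y$ is invariant under right rotations. Hence $\zeta_i=\sqrt{\lambda_i}\,\xi_i$ for $i\le r$, where $\boldsymbol\xi$ is uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$ and independent of $(\mathbf P,\boldsymbol\Lambda)$. For $i>r$, $\zeta_i=0$.

We will construct $\mathbf g'\sim\mathcal N(\mathbf 0,\mathbf I_r)$, independent of $(\mathbf Y,\mathbf x_0,\mathbf z)$, such that
$$\mathbb E\sum_{i\le r}\big(v_i-(1-a_i)\zeta_i-\sqrt{w_i}\,g_i'\big)^2=o(n).\tag{14}$$
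The idea is that (10) barely changes under rotations of eigenvectors with nearly equal eigenvalues.

*Step 1: blocks.* Fix a finite union $\mathcal K\subset\mathcal D$ of compact intervals. Split $\{1,\dots,r\}$ into runs of $k=\lfloor n^{1/4}\rfloor$ indices and a remainder. Call a run a *block* if its eigenvalues lie in $\mathcal K$ and span at most $\omega=n^{-1/2}$.

At most $C/\omega$ runs have a larger span. So the expected number of indices outside blocks is at most $N\varrho(\mathcal D\setminus\mathcal K)+o(n)$. For a block $I$, let $a_I,w_I$ be the values of $a,w$ at its first eigenvalue. Both functions are uniformly continuous on $\mathcal K$.

*Step 2: directions.* Condition on $(\mathbf Y,\mathbf x_0)$. Consider the group of orthogonal matrices $\mathbf O$ that act within each block, fix each $\boldsymbol\zeta_I$, and fix all other coordinates. By (10),
$$D(\mathbf P\,\|\,\mathbf O\mathbf P\mathbf O^\top)=\frac N2\sum_I\sum_{i\in I}\bar a_i\big[(\mathbf O\boldsymbol\Lambda\mathbf O^\top)_{ii}-\lambda_i\big].$$
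In each block, the brackets sum to zero and are bounded by $\omega$. Therefore
$$D(\mathbf P\,\|\,\mathbf O\mathbf P\mathbf O^\top)\le\frac N2\,k\omega\sum_Io_I\le\frac{Nk\omega}2=O(n^{3/4}).\tag{15}$$
By (13) and data processing, $D(\mathbf v\,\|\,\mathbf O\mathbf v)$ obeys the same bound. By convexity, this remains true when $\mathbf O$ is Haar distributed on the group.

Let $\mathbf n_I=\boldsymbol\zeta_I/\|\boldsymbol\zeta_I\|$. Let $\mathbf t_I$ be the unit direction of the component of $\mathbf v_I$ orthogonal to $\mathbf n_I$, chosen uniformly if that component vanishes. For $\mathbf O\mathbf v$ with Haar $\mathbf O$, these directions are independent and uniform. Define
$$\widehat{\mathbf g}_I=\chi_I\mathbf t_I+Z_I\mathbf n_I ,$$
where the $\chi_I$ are chi variables with $k-1$ degrees of freedom and the $Z_I$ are standard normal, all independent. Give $\widehat{\mathbf g}$ independent standard normal entries outside blocks.

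Uniform independent directions would make $\widehat{\mathbf g}$ standard Gaussian. Its relative entropy from that law is thus bounded by (15). Talagrand's inequality provides $\mathbf g'$, standard Gaussian given $(\mathbf Y,\mathbf x_0)$, with $\mathbb E\|\widehat{\mathbf g}-\mathbf g'\|^2=O(n^{3/4})$. The construction does not involve $\mathbf z$.

*Step 3: lengths.* Put $\mathbf d_I=\mathbf v_I-(1-a_I)\boldsymbol\zeta_I$. Its component orthogonal to $\mathbf n_I$ has direction $\mathbf t_I$. Since $\mathbb E(\chi_I-\sqrt k)^2\le C$,
$$\mathbb E\sum_I\|\mathbf d_I-\sqrt{w_I}\,\widehat{\mathbf g}_I\|^2\le C\,\mathbb E\sum_I\Big[1+(\mathbf n_I^\top\mathbf d_I)^2+\big(\|\mathbf d_I\|-\sqrt{kw_I}\big)^2\Big].\tag{16}$$
To bound the right side, condition on $(\mathbf P,\boldsymbol\Lambda)$. Rescale $\boldsymbol\xi$ by an independent radius to make it standard Gaussian. This preserves the $\mathbf n_I$ and changes the whole vector $(\mathbf d_I)_I$ by $O(1)$ in mean square.

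Now $\mathbf d_I$ is centered Gaussian. Its covariance $\boldsymbol\Omega$ has bounded norm, and
$$\Omega_{ii}=(\mathbf P\boldsymbol\Lambda\mathbf P)_{ii}-2a_I\lambda_iP_{ii}+\lambda_ia_I^2+1-P_{ii}.$$
We have $\mathbb E(\|\mathbf d_I\|-\sqrt{\operatorname{tr}\boldsymbol\Omega})^2\le\operatorname{Var}(\|\mathbf d_I\|^2)/\operatorname{tr}\boldsymbol\Omega\le C$. Hence
$$\mathbb E\big(\|\mathbf d_I\|-\sqrt{kw_I}\big)^2\le C+2\sum_{i\in I}|\Omega_{ii}-w_I| .$$

Next, $\mathbf d_I$ is the sum of $-(\mathbf P_{II}-a_I\mathbf I)\boldsymbol\zeta_I$ and a centered Gaussian vector of bounded covariance independent of $\boldsymbol\zeta_I$. Let $\mathbf M=\boldsymbol\Lambda_I^{1/2}(\mathbf P_{II}-a_I\mathbf I)\boldsymbol\Lambda_I^{1/2}$. The fourth moments of a uniform direction give
$$\mathbb E\frac{(\boldsymbol\xi_I^\top\mathbf M\boldsymbol\xi_I)^2}{\|\boldsymbol\xi_I\|^2}=\frac{(\operatorname{tr}\mathbf M)^2+2\|\mathbf M\|_F^2}{k+2}.$$
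Since $\lambda_i\ge\min\mathcal K>0$ on $I$, we obtain
$$\mathbb E(\mathbf n_I^\top\mathbf d_I)^2\le C_{\mathcal K}\Big(1+\sum_{i\in I}(P_{ii}-a_I)^2\Big).$$

By Lemma 3 and (8), the sums of $|\Omega_{ii}-w_I|$ and $(P_{ii}-a_I)^2$ over all blocks have expectation $o(n)$. There are $o(n)$ blocks, so (16) is $o(n)$.

*Step 4: conclusion.* Replacing $a_I,w_I$ by $a_i,w_i$ costs $o(n)$. Each index outside blocks contributes at most $C$ to (14), with $C$ independent of $\mathcal K$. Letting $\mathcal K$ increase to $\mathcal D$ sufficiently slowly proves (14). Finally, put
$$\bar z_i=\frac{\sqrt{\kappa w_i}\,g_i'+\mathbf u_i^\top\mathbf z}{\sqrt{1+\kappa w_i}} .$$
This vector is standard Gaussian given $(\mathbf Y,\mathbf x_0)$, and (14) gives (3).

### D. Proofs of Theorems 1 and 2

Let $\Xi$ be any side information generated from $\mathbf x_0$ with independent randomness. We show that, uniformly in $\Xi$,
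$$H(\mathbf x_0\mid\mathbf Y,\mathbf y,\Xi)=H(\mathbf x_0\mid\mathbf B,\mathbf B\mathbf x_0+\bar{\mathbf z},\Xi)+o(n).\tag{17}$$
The argument is in the spirit of the Wasserstein continuity of entropy [19].

If $m>r$, we first discard $\mathbf y_\perp=(\mathbf u_i^\top\mathbf y)_{i>r}$. Rotations of these coordinates preserve (10) and $\boldsymbol\zeta$, so the direction of $\mathbf y_\perp$ carries no information. Its norm has differential entropy at most $C\log n$. Given $(\mathbf A,\mathbf Y,\mathbf x_0,\bar{\mathbf y},\Xi)$, the norm is noncentral chi. This law is a mixture of chi laws, so its density is bounded by an absolute constant. The norm therefore carries $O(\log n)$ nats.

Two shifts of a standard Gaussian have relative entropy equal to half their squared distance. Joint convexity, applied with the noise $\mathbf z$ and the coupling (14), gives
$$\mathbb E\,D\big(\operatorname{law}(\bar{\mathbf y}\mid\mathbf Y,\mathbf x_0)\,\|\,\mathcal N(\mathbf B\mathbf x_0,\mathbf I)\big)=o(n).\tag{18}$$

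Let $\ell(\mathbf y')$ be the negative log posterior probability of $\mathbf x_0$, computed for the coherent channel from $(\mathbf B,\mathbf y',\Xi)$. By the chain rule, $\mathbb E\ell(\bar{\mathbf y})-H(\mathbf x_0\mid\mathbf Y,\bar{\mathbf y},\Xi)$ lies between $0$ and (18). The gradient of $\ell$ has norm at most $2\sqrt n\|\mathbf B\|$. By (3),
$$\mathbb E\ell(\bar{\mathbf y})=\mathbb E\ell(\mathbf B\mathbf x_0+\bar{\mathbf z})+o(n).$$
The expectation on the right is the coherent entropy, which proves (17).

Trivial $\Xi$ gives the mutual information claim. Lemma 4 in the Appendix gives the BER claim. This proves Theorem 1.

For Theorem 2, reveal all other symbols when detecting a given one. Jensen's inequality for the convex function $Q(\sqrt{\cdot})$ gives
$$\mathcal E_B(t)\ge(1-t)\,Q\Big(\sqrt{\mathbb E\|\mathbf B\|_F^2/n}\Big).$$
By exchangeability of the columns of $\mathbf Y$,
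$$\mathbb E[\mathbf Y_1\mathbf Y_1^\top/n\mid\mathbf R,\mathbf S]=\mathbf S .\tag{19}$$
Thus $\mathbb E\|\mathbf B\|_F^2/n=\mathbb E\sum_if_i^2\lambda_i/n\to\Gamma$. Apply Remark 1 and let $t\downarrow0$. ∎

### E. Proof of Theorem 3

The set of minimizers in (1) depends only on the Gram matrix of $[\mathbf Y,\mathbf y]$. Its law does not depend on the eigenvectors of $\mathbf R$, so we may use the isotropic model. Since $\mathbf B$ is right-rotationally invariant, we may also take $\mathbf x_0=\mathbf 1$.

*Spectrum.* The matrix $\mathbf B^\top\mathbf B$ is $N/n$ times the upper left $n\times n$ corner of
$$\mathbf W\operatorname{diag}(f_1^2\lambda_1,\dots,f_r^2\lambda_r,0,\dots,0)\mathbf W^\top ,\tag{20}$$
where $\mathbf W$ is Haar on $O(N)$ and independent of $\boldsymbol\Lambda$. By asymptotic freeness [21] and free compression [16, Lecture 14], such a rescaled corner has the $\nu$-th free convolution power as its limiting law. This is the law of $G$. Lemma 5 in the Appendix gives $\mathbb P(G>0)>1/2$, so $\theta$ is well defined and continuous in $\mu$.

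*Existence.* As $\mu\to0$, the left side of (4) tends to $2/\pi$ and the right side to $0$. As $\mu\to\infty$, the left side tends to $0$ and the right side to a positive limit. Fix any solution $\mu$, and put $\varsigma=2/\mu$ and $X=G/(G+\theta)$.

*An approximate minimizer.* Write $\mathbf B^\top\mathbf B=\mathbf V\mathbf G\mathbf V^\top$ and $\mathbf B^\top\bar{\mathbf z}=\mathbf V\mathbf G^{1/2}\mathbf z'$. Here $\mathbf G$ is diagonal, $\mathbf V$ is Haar, $\mathbf z'$ is standard Gaussian, and the three are independent.

Let $\eta$ be the projection onto $[-2,0]$. Then $\mathbb E\eta(\varsigma Z)^2=F(\mu)$ and $\mathbb E\eta'(\varsigma Z)=q$. We apply Lemma 2 with $\mathbf r_0\sim\mathcal N(\mathbf 0,\varsigma^2\mathbf I)$ and
$$\psi(u)=\frac{\eta(u)-qu}{1-q},\qquad \mathbf D=\mathbf I-\frac1q\mathbf G(\mathbf G+\theta\mathbf I)^{-1},\qquad \mathbf b=\frac1q(\mathbf G+\theta\mathbf I)^{-1}\mathbf G^{1/2}\mathbf z' .$$
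Since $\mathbb E\psi(\varsigma Z)^2=(F(\mu)-q^2\varsigma^2)/(1-q)^2$, its variance condition is exactly (4).

Let $\Delta_j=\lim\|\mathbf h_{j+1}-\mathbf h_j\|^2/n$. For centered jointly Gaussian $Z_1,Z_2$ of equal variance, the Hermite expansion gives
$$\mathbb E(\psi(Z_1)-\psi(Z_2))^2\le\mathbb E\psi'(Z_1)^2\;\mathbb E(Z_1-Z_2)^2 .$$
Here $\mathbb E\psi'(\varsigma Z)^2=q/(1-q)$ and $\mathbb ED^2=\operatorname{Var}X/q^2$. Therefore
$$\Delta_{j+1}\le\frac{\operatorname{Var}X}{q(1-q)}\,\Delta_j .$$
The factor is below one, because $q(1-q)-\operatorname{Var}X=\mathbb E[X(1-X)]>0$. Hence $\Delta_j\to0$.

Put $\mathbf e_j=\eta(\mathbf h_j)$ and $\mathcal L(\mathbf e)=\frac12\|\mathbf B(\mathbf x_0+\mathbf e)-\bar{\mathbf y}\|^2$. The recursion is equivalent to
$$(\mathbf B^\top\mathbf B+\theta\mathbf I)\big(\mathbf e_j+q(\mathbf h_{j+1}-\mathbf h_j)\big)=\theta\psi(\mathbf h_j)+\mathbf B^\top\bar{\mathbf z}.$$
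Together with (3), this gives
$$\nabla\mathcal L(\mathbf e_j)=-\frac{\theta q}{1-q}(\mathbf h_j-\mathbf e_j)+\boldsymbol\varepsilon_j,\qquad \frac{\|\boldsymbol\varepsilon_j\|^2}n\le C\Delta_j+o_P(1).$$

*Stability.* We argue as in the analysis of the LASSO in [18]. Let $\mathbf d=\widehat{\mathbf x}-\mathbf x_0-\mathbf e_j$. The vector $\mathbf h_j-\mathbf e_j$ lies in the normal cone of $[-2,0]^n$ at $\mathbf e_j$. Expanding $\mathcal L(\mathbf e_j+\mathbf d)\le\mathcal L(\mathbf e_j)$ therefore yields
$$\frac12\|\mathbf B\mathbf d\|^2+\frac{\theta q}{1-q}\sum_i|h_{j,i}-e_{j,i}|\,|d_i|\le2\sqrt n\,\|\boldsymbol\varepsilon_j\| .$$
Let $J=\{i:|h_{j,i}-e_{j,i}|\le\delta_0\}$. Since $q<1/2$, a small $\delta_0>0$ independent of $j$ gives $|J|\le n/2$ with high probability.

As $|d_i|\le2$, the last display gives $\|\mathbf d_{J^c}\|^2\le C\sqrt n\|\boldsymbol\varepsilon_j\|$. The same bound then holds for $\|\mathbf B\mathbf d_J\|^2$, and by Lemma 5 for $\|\mathbf d_J\|^2$.

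Let $n\to\infty$ and then $j\to\infty$. The empirical law of $\widehat{\mathbf x}-\mathbf x_0$ converges to that of $\eta(\varsigma Z)$. Its second moment is $F(\mu)$. It has no atom at $-1$, and its mass below $-1$ is $Q(\mu/2)$. Every solution of (4) gives the limit of the same BER, so the solution is unique.

*The bounds (5).* The upper bound follows from Theorem 2. For the lower bound, note that $F(\mu)\le\mathbb E[\varsigma Z\,\eta(\varsigma Z)]=q\varsigma^2$, and that the last term in (4) equals $(q(1-q)-\operatorname{Var}X)/\theta$. Substituting in (4) gives $\varsigma^{-2}\ge q\theta/(1-q)$. Cauchy–Schwarz gives $\Gamma^2\le q(\mathbb EG^2+\theta\Gamma)$, so
$$\frac{q\theta}{1-q}\ge\Gamma-\frac q{1-q}\,\frac{\operatorname{Var}G}\Gamma\ge\Gamma-\frac{\operatorname{Var}G}\Gamma .\qquad∎$$

### F. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Put $k=1-1/\sigma$. Under $\pi_\lambda$, it has mean $\bar k=1-a$. Denote its variance by $V(\lambda)$. We first show that
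$$\int\lambda(w-\bar k)\,d\varrho\le c^2,\qquad \int\lambda V\,d\varrho\le c^2 .\tag{21}$$
By (9), $\int\lambda a\,d\varrho=c$. Both $w-\bar k$ and $V$ are at most $a$, which settles $c\ge1$. For $c<1$,
$$1-w\ge\lambda(\operatorname{Re}s)^2=\frac{(1-c+\lambda a)^2}{4\lambda}\ge(1-c)a .$$
Thus $w-\bar k\le ca$, which gives the first bound. By (8), $\lambda V=w-\bar k+c(h-a)$. For $c<1$, we have $\varrho(\mathcal D)=c$ and $\int a\,d\varrho=ch$. Therefore $\int\lambda V\,d\varrho=\int(w-\bar k)\,d\varrho\le c^2h\le c^2$.

Let $f^2=\gamma/\lambda$. By (9),
$$\Gamma_R-\Gamma=\nu\int\lambda\big(\langle\varphi(k)^2\rangle_\lambda-f^2\big)\,d\varrho .$$
Since $0<(\varphi^2)''\le2\kappa$,
$$0\le\langle\varphi(k)^2\rangle_\lambda-\varphi(\bar k)^2\le\kappa V .$$
Since $\bar k\le w$ and $\kappa^2/(1+\kappa)^2\le\kappa/4$,
$$0\le\varphi(\bar k)^2-f^2=\frac{\kappa^2\bar k^2(w-\bar k)}{(1+\kappa\bar k)(1+\kappa w)}\le\frac\kappa4(w-\bar k).$$
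Now (21) and $\nu c^2=\beta^2/\nu$ give the bounds on $\Gamma_R-\Gamma$. The measures $\pi_\lambda$ and $\mathcal H$ have the same null sets. Strict convexity therefore gives $\Gamma<\Gamma_R$ unless $\mathcal H$ is a point mass. In that case $V=w-\bar k=0$.

Let $\mathbf U_r$ contain the first $r$ eigenvectors. By (19) and Lemma 1,
$$\frac1n\,\mathbb E\|\mathbf U_r\mathbf B-\mathbf B_R\|_F^2\to\nu\int\lambda\big\langle(f-\varphi(k))^2\big\rangle_\lambda\,d\varrho\le\frac52\,\frac{\kappa\beta^2}\nu .\tag{22}$$
The inequality uses (21), $|\varphi'|\le\sqrt\kappa$, and $(\varphi(\bar k)-f)^2\le\varphi(\bar k)^2-f^2$.

For a fixed matrix $\mathbf M$, the gradient of $I(\mathbf x_0;\mathbf M\mathbf x_0+\mathbf z\mid\Xi)$ is $\mathbf M\mathbf E$, where $\mathbf E$ is the minimum mean square error matrix [17]. Comparison with the linear estimator gives $\mathbf E\preceq(\mathbf I+\mathbf M^\top\mathbf M)^{-1}$. Hence
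$$\|\mathbf M\mathbf E\|_F^2\le\operatorname{tr}(\mathbf E-\mathbf E^2)\le n/4 .$$
The conditional entropy of $\mathbf x_0$ is thus $\sqrt n/2$-Lipschitz in $\mathbf M$. By (17) and (22), the entropies with and without $\mathbf R$ differ by at most $\delta n$ for large $n$, uniformly in $\Xi$. Lemma 4 completes the proof. ∎

*Proof of Theorem 5.* Here $\mathcal H=(1-b)\delta_1+b\,\delta_{1+\vartheta}$ with $\vartheta=p/b$, which gives $\Gamma_R$. Put $\Delta=1-\vartheta/\sqrt{c(1-b)}$. If $\Delta\le0$, the bound in (6) is just $\Gamma\le\Gamma_R$. So assume $\Delta>0$.

Let $u=-1/s(\lambda)$. The imaginary part of (2) reads $c\int\sigma^2|\sigma-u|^{-2}d\mathcal H=1$. Thus $|1-u|\ge\sqrt{c(1-b)}$, and so $|1+\vartheta-u|\ge\Delta|1-u|$. It follows that
$$\frac{\pi_\lambda(\{1+\vartheta\})}{\pi_\lambda(\{1\})}\le\frac{b(1+\vartheta)}{(1-b)\Delta^2},\qquad \bar k\le k_*:=\frac p{(1-b)\Delta^2+b+p}.$$
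By (9), $\int\lambda\bar k\,d\varrho=cp$. Since $w\ge\bar k$, we obtain $\Gamma\le\kappa\beta p\,k_*/(1+\kappa k_*)$, which is (6).

The channel estimate of [1] lies in the range of $\boldsymbol\Pi$. On that subspace, its decoder is the BRO for an iid Gaussian channel with antenna ratio $\beta'=b\beta$, white Gaussian noise, and $\mathrm{SNR}=\Gamma_R/\beta'$. For $\beta'>1/2$, the limiting BER of this decoder is at most $Q\big(\sqrt{(\beta'-1/2)\,\mathrm{SNR}}\big)$ [2]. This is (7). ∎

## VI. Conclusion

When the eigenvectors of the receive correlation are unknown, the link studied in [1] is asymptotically equivalent to a coherent channel with an explicit spectrum. This gives a BER lower bound for all covariance-free receivers and, for $\beta>1/2$, an exactly analyzed box-relaxation decoder. At a fixed power ratio, the worst-case number of pilot observations needed to replace knowledge of the correlation is of order $m^2/n$.

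The converse does not cover receivers that exploit a known array geometry or decode many data vectors jointly. Those cases, and correlation that differs between users, are left for future work.

## Appendix

The first lemma uses the derivative of entropy with respect to side information, as in the GEXIT method [20].

**Lemma 4.** *Consider two observations of a uniform $\mathbf x_0\in\{\pm1\}^n$. Suppose that, for every side information $\Xi$ as in Section V-D, the two conditional entropies of $\mathbf x_0$ differ by at most $\delta n$. Then their optimal error curves satisfy $\int_0^1|\mathcal E_1(t)-\mathcal E_2(t)|\,dt\le\epsilon(\delta)$, for a universal function with $\epsilon(\delta)\to0$ as $\delta\to0$.*

*Proof.* We may assume $0<\delta<1$. Fix $\theta\in(0,1)$. Let $\Xi$ reveal each symbol with probability $t$. Independently, with probability $u$, let it give a noisy copy $\tilde x_i$ of the symbol, flipped with probability $(1-\theta)/2$.

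For either observation, let $n\Phi(t,u)$ be the conditional entropy of $\mathbf x_0$. Then $J=-\partial_u\Phi$ is the average over $i$ of the mutual information between $x_{0,i}$ and $\tilde x_i$, given everything observed except $\tilde x_i$. This quantity lies in $[0,1]$ and decreases when more is observed. With the convention $J(t,0)=0$ for $t\ge1$,
$$J(t+u,0)\le\frac{\Phi(t,0)-\Phi(t,u)}u\le J(t,0).$$
Integrating in $t$ and taking $u=\sqrt\delta$ gives
$$\int_0^1|J_1(t,0)-J_2(t,0)|\,dt\le2u+2\delta/u=4\sqrt\delta .$$

Let $M_i$ be the posterior mean of $x_{0,i}$ at $u=0$. Then $J(t,0)=n^{-1}\sum_i\mathbb E\,j_\theta(M_i)$, where
$$j_\theta(M)=\sum_{l\ge1}\frac{\theta^{2l}(1-M^{2l})}{2l(2l-1)} .$$
The closed span of the functions $j_\theta$ in $C[-1,1]$ contains every $1-M^{2l}$. By the Weierstrass theorem, it contains $(1-|M|)/2$. The optimal BER equals $n^{-1}\sum_i\mathbb E(1-|M_i|)/2$. Uniform approximation by a finite combination of the $j_\theta$ proves the claim. ∎

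**Lemma 5.** *Let Assumptions 1 and 2 hold with $\beta>1/2$. There are $\varepsilon,\delta_1>0$ such that, with probability tending to one, $\|\mathbf B\mathbf d\|\ge\delta_1\|\mathbf d\|$ for every $\mathbf d$ with at most $(\frac12+\varepsilon)n$ nonzero entries. In particular, $\mathbb P(G>0)>1/2$.*

*Proof.* Choose $\varepsilon$ with $\frac12+3\varepsilon<\min(\beta,1)$. We have $\gamma>0$ on $\mathcal D$ and $\nu\varrho(\mathcal D)=\min(\beta,\nu)$. So, for some $\gamma_0>0$, at least $l=\lceil(\frac12+2\varepsilon)n\rceil$ diagonal entries in (20) exceed $\gamma_0$ with high probability.

On this event, $\|\mathbf B\mathbf d\|^2\ge\gamma_0\|\boldsymbol\Pi_l(\mathbf d,\mathbf 0)\|^2$, where $\boldsymbol\Pi_l$ is a uniformly random rank-$l$ projection in $\mathbb R^N$. For a fixed unit vector, the beta law of its squared projection shows that the projected length is at most $2\delta$ with probability at most $(C\delta)^l$.

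The sparse unit vectors have a $\delta$-net of size at most $2^n(3/\delta)^{(1/2+\varepsilon)n}$. For small $\delta$, the union bound tends to zero. Every sparse unit vector then has projected length at least $\delta$. The last claim follows from the Courant–Fischer theorem. ∎
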